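\documentclass[10pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate}
\usepackage[text={7.0in,9.5in},centering]{geometry}

\newtheorem{prop}{Proposition}[section]
\newtheorem{de}{Definition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{re}{Remark}[section]
\newtheorem{ass}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Phase Portrait of the Stochastic Replicator Dynamics with Random Jumps in Generic Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic replicator dynamic of Fudenberg and Harris is considered with the jumps added by Vlasic, and more generally with stationary ergodic shocks that have a finite long-run mean. The game is a potential game with any number of strategies, and its Nash equilibria, after the payoffs are corrected by this mean, are assumed to be regular. The shocks may be of any size. We show that each of these equilibria is the mean of a stationary solution, and that almost surely every interior solution converges exponentially fast to one of these stationary solutions. Each basin of attraction has the same dimension as in the corrected game without shocks. In particular, almost every initial state leads to an evolutionarily stable strategy. For two strategies and L\'evy shocks, the fixation probability and the invariant distribution are found exactly, in terms of the ratio of two independent exponential functionals.
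\end{abstract}

\smallskip
Evolutionarily stable strategy; potential game; fixation probability; random equilibrium; exponential functional; jump stochastic differential equation

\smallskip
92D15; 91A22; 60H10; 60G51; 37H10

\section{Introduction}
Take a symmetric two-player game with $n$ pure strategies and payoff matrix $A=(a_{ij})$. Let $\Delta_n=\{y\in\R^n: y_i>0,\ \sum_i y_i=1\}$, and let $e_1,\dots,e_n$ be the vertices of its closure. If $r_i(t)$ is the size of the subpopulation playing strategy $i$ and $s_i=r_i/\sum_j r_j$ is its frequency, the growth law $\dot r_i=r_i(As)_i$ gives the replicator dynamic
$$
\dot s_i=s_i\big((As)_i-s\cdot As\big).
$$
The game is a \textbf{potential game} if $A$ can be made symmetric by adding constants to its columns. This class contains all two-strategy games, pure coordination games, and Fisher's model of selection among $n$ alleles. Every orbit then converges to a rest point \cite{LA83,HS98}. There may be many attractors, with saddles between them.

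Fudenberg and Harris \cite{FH92} added Brownian aggregate shocks to the growth rates. For two strategies they obtained the fixation probabilities and the invariant distribution. Imhof \cite{I05} treated $n$ strategies. He gave conditions for recurrence near an interior evolutionarily stable strategy (ESS), for the stability of strict equilibria, and for convergence to some vertex in a coordination game.

Hofbauer and Imhof \cite{HI09} identified the relevant game, whose payoffs are $a_{ij}-\sigma_i^2/2$. They showed that if the time averages converge then the limit is a Nash equilibrium of this game, and they gave a transience criterion for conditionally positive definite games. Conditions for permanence and impermanence are due to Bena\"{\i}m, Hofbauer and Sandholm \cite{BHS08}.

Vlasic \cite{V12} added a Poisson integral to represent sudden events, called \textbf{anomalies}, and extended Imhof's theorems under restrictions on the jumps. Two problems were left open there. For two strategies, the integro-differential equation for the fixation probability was only approximated by a differential equation. For coordination games, the distribution of the limit was not determined.

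The theory of invasion rates applies to many related Markov models. Its extinction theorem \cite{HN18} requires one to identify the attracting boundary regimes and to check that all mixtures of the other regimes are repelling. It has led to classifications for three species \cite{HNS22}, and recently for any number of species with Volterra--Lyapunov stable interactions, where the attractor is unique \cite{RO26}. Bena\"{\i}m, Hahn and Tough \cite{BHT26} deduce convergence in law once almost sure convergence to the attracting faces is known. Ferragu, Marguet and Smadi \cite{FMS26} classify two competing types subject to catastrophes, and ask for wider classes of models whose long-run behavior is determined by mean growth rates.

In this paper we determine the long-run behavior in potential games with any number of strategies and any number of attractors. The shocks are stationary and ergodic with a finite long-run mean. They need not be small, Markovian or nondegenerate. We add their mean to the payoffs and assume that the Nash equilibria of this modified game are regular, which holds generically. Under these assumptions we prove the following.
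\begin{enumerate}[(i)]
\item Each Nash equilibrium $p$ of the modified game, stable or not, is the mean of a stationary solution $Z^p$ (Theorem \ref{stat}).
\item Almost surely, every interior solution converges exponentially fast to one of the $Z^p$ (Theorem \ref{conv}).
\item The random set of initial states attracted to $Z^p$ has Hausdorff dimension exactly $n-1-k(p)$, where $k(p)$ is the number of unstable directions at $p$. It is open if $p$ is an ESS (Theorem \ref{basin}).
\end{enumerate}
Thus the fluctuations cannot create an attractor, destroy one, or stabilize a saddle. For the models of \cite{FH92,V12} with positive variances, it follows that from every interior state the surviving strategies are almost surely the support of an ESS of the modified game, and that each ESS has positive probability (Theorem \ref{levy}).

We begin with the two-strategy case, where for L\'evy shocks with finite mean we find the exact fixation probability (Theorem \ref{race}). The invariant distribution follows later by time reversal (Corollary \ref{law}). The proof turns the dynamic into a race between two independent processes. The idea is related to Lamperti's time change \cite{L72}, to the construction of Jacobi diffusions from two Bessel processes \cite{WY98}, and to the decoupling of urns in \cite{KV03}. For three or more strategies we characterize the distribution of the limit by a boundary value problem, but we do not obtain a closed formula.

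The many-strategy results rest on one deterministic estimate, Lemma \ref{key}. The potential does not increase along the perturbed paths. However, in logarithmic coordinates the inverse of the payoff matrix defines a quadratic form, in general indefinite, which increases along the difference of any two solutions. Increasing quadratic forms are a classical tool of hyperbolic dynamics \cite{Le80,W85}. Here the force of selection is bounded and the hyperbolicity disappears near the boundary of the simplex, and the lemma supplies the global control that is needed. In the language of \cite{A98}, the $Z^p$ are random fixed points.

\section{The Dynamic in Logarithmic Coordinates}
The growth model of \cite{V12} is
\begin{equation}\label{model}
dr_i(t)=r_i(t-)\Big(\big(As(t-)\big)_i\,dt+\sigma_i\,dW_i(t)+\int_\R h_i(z)\tilde N(dt,dz)\Big).
\end{equation}
Here the $W_i$ are independent Wiener processes, $\tilde N$ is an independent compensated Poisson measure with finite intensity $\nu$, and the $h_i$ are bounded with $\inf h_i>-1$. By It\^o's lemma,
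\begin{equation}\label{logmodel}
\log r_i(t)=\log r_i(0)+\int_0^t\big(As(\tau)\big)_i\,d\tau+\Lambda_i(t),
\end{equation}
where $\Lambda$ is a L\'evy process and $\E\Lambda_i(1)=-\sigma_i^2/2+\int\big(\log(1+h_i)-h_i\big)d\nu$. We take Equation \eqref{logmodel} as the model and allow more general shocks.

\begin{ass}\label{noise}
The process $\Lambda(t)$, $t\in\R$, is c\`adl\`ag with values in $\R^n$ and $\Lambda(0)=0$. Moreover:
\begin{enumerate}[a.]
\item on path space, the shifts $\vartheta_t\Lambda=\Lambda(t+\cdot)-\Lambda(t)$ form a measure-preserving ergodic flow;
\item there is $m\in\R^n$ such that $\Lambda(t)/t\to m$ almost surely as $|t|\to\infty$.
\end{enumerate}
\end{ass}

Every two-sided L\'evy process with finite mean satisfies this assumption. The \textbf{modified game} has payoffs $\tilde a_{ij}=a_{ij}+m_i$, and the centered shock is $\xi(t)=\Lambda(t)-mt$.

Adding constants to columns changes neither the frequencies, nor the Nash equilibria, nor the ESSs. If $a_{ij}+c_j$ is symmetric, we may therefore replace the modified game by the symmetric matrix $B=(a_{ij}+c_j+m_i+m_j)$. With $\phi_i(x)=e^{x_i}/\sum_je^{x_j}$, the solution starting at $y\in\Delta_n$ is
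\begin{equation}\label{main}
s(t)=\phi(x(t)),\qquad x(t)=x(0)+\int_0^tBs(\tau)\,d\tau+\xi(t),\qquad x_i(0)=\log y_i .
\end{equation}
For each path of $\xi$, this is an ordinary differential equation for $x-\xi$ whose right side is bounded and Lipschitz in the state. Solutions thus exist and are unique in both directions of time, and the solution maps are bi-Lipschitz on $\R^n/\R\mathbf 1$.

For a nonempty $S\subset\{1,\dots,n\}$, let $\Delta_S$ be the set of probability vectors with support exactly $S$. Let $T_S=\{w\in\R^n:\sum_iw_i=0,\ w_j=0\text{ for }j\notin S\}$, and let $\Pi_S$ be the orthogonal projection onto $T_S$.

\begin{de}
A Nash equilibrium $p$ of $B$ with support $S$ is regular if $\gamma_j:=p\cdot Bp-(Bp)_j>0$ for all $j\notin S$ and the form $w\cdot Bw$ is nondegenerate on $T_S$. Its index $k(p)$ is the number of positive eigenvalues of this form.
\end{de}

A regular equilibrium is an ESS if and only if $k(p)=0$.

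\begin{ass}\label{game}
$A$ is a potential game, and every Nash equilibrium of the modified game is regular.
\end{ass}

Two regular equilibria cannot have the same support, so the set $\mathcal N$ of Nash equilibria of $B$ is finite.

\begin{re}\label{generic}
Regularity is generic. For any symmetric $B$ and any $S$, the equation $\Pi_S(B+cI)p=0$ has a unique solution in the affine hull of $\Delta_S$ for all but finitely many $c$. The corresponding $\gamma_j$ are rational in $c$ and tend to infinity with $c$. Hence $B+cI$ has only regular equilibria for all but finitely many $c$.
\end{re}

We measure the size of the shocks as seen from time $t$ by
$$
D_\epsilon(t)=\sup_{\tau\in\R}\big(|\xi(\tau)-\xi(t)|-\epsilon|\tau-t|\big),\qquad\epsilon>0 .
$$
Let $\Omega_0$ be the set of paths with the following two properties. First, $\xi(t)=o(|t|)$. Second, for each $\epsilon>0$ there is $d<\infty$ such that $\{t:D_\epsilon(t)\le d\}$ has positive lower density in both half-lines. This set is Borel and invariant under the shifts.

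\begin{prop}\label{omega}
Under Assumption \ref{noise}, $P(\Omega_0)=1$. On $\Omega_0$ we have $D_\epsilon(t)=o(|t|)$ and
\begin{equation}\label{Dlip}
D_\epsilon(t)\le2D_\epsilon(t_0)+2\epsilon|t-t_0| .
\end{equation}
\end{prop}
\begin{proof}
Suppose $\xi(t)=o(|t|)$. For $0<\eta<\epsilon$ we have $|\xi(\tau)|\le C_\eta+\eta|\tau|$, and so $D_\epsilon(t)\le2C_\eta+2\eta|t|$. Thus $D_\epsilon$ is finite and $o(|t|)$. Equation \eqref{Dlip} is the triangle inequality. Since $D_\epsilon(t)=D_\epsilon(0)\circ\vartheta_t$, the ergodic theorem gives the density condition almost surely for $\epsilon=1,\frac12,\frac13,\dots$, and monotonicity gives it for all $\epsilon$.
\end{proof}

\section{The Exact Fixation Probability in the $2\times2$ Case}
In this section $n=2$ and $\Lambda$ is a L\'evy process with finite mean. Define
$$
\alpha=\tilde a_{22}-\tilde a_{12},\qquad\beta=\tilde a_{11}-\tilde a_{21},\qquad L=\xi_1-\xi_2 .
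$$
Then $L$ is a centered L\'evy process, and $X=\log(s_1/s_2)$ satisfies
\begin{equation}\label{two}
X(t)=X(0)+\int_0^t\big(\beta s_1(\tau)-\alpha s_2(\tau)\big)d\tau+L(t).
\end{equation}
The modified game is a coordination game when $\alpha,\beta>0$. For Equation \eqref{model}, the inequalities in Theorem 3.1 of \cite{V12} are what one obtains by expanding $\alpha$ and $\beta$ to second order in $h_1-h_2$.

\begin{thm}\label{race}
Assume $\alpha,\beta>0$. Let $L'$ be an independent copy of $L$, and define
$$
I=\int_0^\infty e^{L(t)-\alpha t}\,dt,\qquad J=\int_0^\infty e^{-L'(t)-\beta t}\,dt .
$$
If $s_1(0)=y\in(0,1)$, then
$$
P_y\Big(\lim_{t\to\infty}s_1(t)=1\Big)=P\Big(\frac J{I+J}<y\Big),\qquad
P_y\Big(\lim_{t\to\infty}s_1(t)=0\Big)=P\Big(\frac J{I+J}>y\Big).
$$
\end{thm}
\begin{proof}
Both integrals are finite by the law of large numbers. Write $I_u$ and $J_v$ for the integrals over $[0,u]$ and $[0,v]$. For each $t\ge0$ there is a unique pair $\theta_1(t),\theta_2(t)\ge0$ such that
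\begin{equation}\label{clocks}
\theta_1(t)+\theta_2(t)=t,\qquad yI_{\theta_2(t)}=(1-y)J_{\theta_1(t)} .
\end{equation}
When $t$ increases, one of the two clocks increases, and then the second equation forces the other to increase. So both are strictly increasing and $1$-Lipschitz. Define
$$
\hat L(t)=L(\theta_2(t))+L'(\theta_1(t)),\qquad
\hat X(t)=\log\frac y{1-y}+\beta\theta_1(t)-\alpha\theta_2(t)+\hat L(t),
$$
and let $\hat s_1=1-\hat s_2=e^{\hat X}/(1+e^{\hat X})$. The clocks are at a jump time of $L$ or $L'$ for only countably many $t$. We may therefore differentiate Equation \eqref{clocks} almost everywhere, which gives $\dot\theta_1=e^{\hat X}\dot\theta_2$ and $\dot\theta_1+\dot\theta_2=1$. Hence $\theta_i(t)=\int_0^t\hat s_i\,d\tau$, and $\hat X$ solves Equation \eqref{two} with $\hat L$ in place of $L$.

\smallskip
We next show that $\hat L$ has the law of $L$, by optional sampling with two parameters as in \cite{K80}. Write $\E e^{i\lambda L(t)}=e^{-t\psi(\lambda)}$. Let $\mathcal F_{u,v}$ be generated by $L$ on $[0,u]$ and $L'$ on $[0,v]$, and set
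$$
H_{u,v}=\exp\big\{i\lambda\big(L(u)+L'(v)\big)+(u+v)\psi(\lambda)\big\}.
$$
Then $H_{u,v}=\E[H_{R,R}\mid\mathcal F_{u,v}]$ for $u,v\le R$. The event $\{\theta_2(t)\le u,\ \theta_1(t)\le v\}$ says that $yI_w=(1-y)J_{t-w}$ for some $w\in[0,t]$ with $t-v\le w\le u$, so it belongs to $\mathcal F_{u,v}$. Let $\mathcal G_t$ consist of the events $E$ for which $E\cap\{\theta_2(t)\le u,\ \theta_1(t)\le v\}\in\mathcal F_{u,v}$ for all $u,v$. This is a filtration, and $\hat L$ is adapted to it.

Take $E\in\mathcal G_t$ and $R\ge t+1$. Round both clocks up to multiples of $2^{-l}$, obtaining $\theta_1^l$ and $\theta_2^l$. Summing over their finitely many values gives $\E[H_{\theta^l_2,\theta^l_1};E]=\E[H_{R,R};E]$. Letting $l\to\infty$, right continuity and bounded convergence yield
$$
e^{i\lambda\hat L(t)+t\psi(\lambda)}=\E[H_{R,R}\mid\mathcal G_t].
$$
The left side is therefore a martingale for each $\lambda\in\R$. Thus the c\`adl\`ag process $\hat L$ is a L\'evy process with exponent $\psi$. By pathwise uniqueness, $\hat X$ has the law of $X$.

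\smallskip
If $\hat s_1\to1$, then $\hat X(t)/t\to\beta$, and so $\theta_2(\infty)=\int_0^\infty\hat s_2\,d\tau<\infty$. Conversely, $\theta_2(\infty)<\infty$ gives $\hat X(t)/t\to\beta$, and so $\hat s_1\to1$. Now use Equation \eqref{clocks}. If $\theta_2(\infty)<\infty$, then $\theta_1(\infty)=\infty$ and $(1-y)J=yI_{\theta_2(\infty)}<yI$. If $\theta_2(\infty)=\infty$, then $yI\le(1-y)J$. Hence, almost surely, $\hat s_1\to1$ if and only if $yI>(1-y)J$. The second formula follows by exchanging the strategies.
\end{proof}

If $L$ is a Brownian motion with variance $\sigma^2$, then $1/I$ and $1/J$ are gamma variables with a common scale \cite{D90}. The ratio $J/(I+J)$ then has the beta law with parameters $2\alpha/\sigma^2$ and $2\beta/\sigma^2$, and we recover the formula of \cite{FH92}. For a general $L$, the Mellin transforms of $I$ and $J$ are given by Patie and Savov \cite{PS18}.

\section{A Stationary Solution for Each Nash Equilibrium}
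From now on $n$ is arbitrary, and Assumptions \ref{noise} and \ref{game} are in force. Fix $p\in\mathcal N$ with support $S$. The operator $M=\Pi_SB$ is symmetric and invertible on $T_S$. Let $E_+$ and $E_-$ be the sums of its eigenspaces with positive and with negative eigenvalues, so that $\dim E_+=k(p)$. For $w\in T_S$ write $w=w_++w_-$ for the corresponding decomposition, and define
$$
Q(w)=w\cdot M^{-1}w .
$$
If $S$ is a single strategy, then $T_S=\{0\}$ and all statements about $T_S$ are trivial.

Let $\phi^S(x)\in\Delta_S$ have coordinates proportional to $e^{x_i}$ for $i\in S$. Note that $\phi^S(x)=\phi^S(\Pi_Sx)$. Since $\Pi_SBp=0$, the dynamic on the face $\Delta_S$ is $s=\phi^S(u)$, where $u(t)\in T_S$ solves
\begin{equation}\label{face}
du=M\big(\phi^S(u)-p\big)dt+d\zeta
\end{equation}
with $\zeta=\Pi_S\xi$. We will also use this equation with other c\`adl\`ag functions $\zeta$.

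On $T_S$, the map $\phi^S-p$ is the gradient of the convex function $\Phi(u)=\log\sum_{i\in S}e^{u_i}-p\cdot u$. Since $p_i>0$ on $S$, there is $c>0$ with
\begin{equation}\label{coercive}
c|u|\le\max_{i\in S}u_i-p\cdot u\le\Phi(u)\le\log n+2|u| .
\end{equation}
The Hessian of $\Phi$ on $T_S$ is positive definite and at most the identity. Hence $\phi^S$ is $1$-Lipschitz, and $\Gamma(u,\tilde u):=(u-\tilde u)\cdot\big(\phi^S(u)-\phi^S(\tilde u)\big)$ satisfies
\begin{equation}\label{monotone}
\Gamma(u,\tilde u)\ge|\phi^S(u)-\phi^S(\tilde u)|^2,\qquad
\Gamma(u,\tilde u)\ge c_R|u-\tilde u|^2\ \text{ if }|u|,|\tilde u|\le R,
\end{equation}
where $c_R>0$.

The next lemma bounds a solution in terms of the nearby shocks, its stable component in the past, and its unstable component in the future.

\begin{lem}\label{key}
There are $\epsilon>0$ and $K<\infty$, depending only on $B$ and $p$, with the following property. If $\zeta:[t_1,t_2]\to T_S$ is c\`adl\`ag and $u$ solves Equation \eqref{face} on $[t_1,t_2]$, then for every $t\in[t_1,t_2]$,
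$$
|u(t)|\le K\Big[1+\sup_{\tau\in[t_1,t_2]}\big(|\zeta(\tau)-\zeta(t)|-\epsilon|\tau-t|\big)
+\big(|u_-(t_1)|-\epsilon(t-t_1)\big)^++\big(|u_+(t_2)|-\epsilon(t_2-t)\big)^+\Big].
$$
The inequality remains true with the same $K$ if $\epsilon$ is decreased.
\end{lem}
\begin{proof}
The last statement is clear. We may assume that $t=0$ and $\zeta(0)=0$. The number $\epsilon\in(0,1]$ is chosen below, and the constants $c,C,C_0,C_1$ do not depend on it. Let $d\ge1$ be the expression in square brackets. Then
$$
|\zeta(\tau)|\le d+\epsilon|\tau|,\qquad|u_-(t_1)|\le d+\epsilon|t_1|,\qquad|u_+(t_2)|\le d+\epsilon t_2 .
$$
The function $z=u-\zeta$ is Lipschitz with constant $C_0=2\|M\|$. It satisfies $z(0)=u(0)$ and
\begin{equation}\label{ends}
|z_-(t_1)|\le2(d+\epsilon|t_1|),\qquad|z_+(t_2)|\le2(d+\epsilon t_2).
\end{equation}
By convexity and Equation \eqref{coercive}, almost everywhere
\begin{equation}\label{Qgrowth}
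\frac{d}{d\tau}Q(z)=2z\cdot\nabla\Phi(z+\zeta)\ge2\Phi(z+\zeta)-2\Phi(\zeta)\ge c|z|-C(d+\epsilon|\tau|).
\end{equation}

For $r\ge0$, let $a_r=\max(t_1,-r)$ and $b_r=\min(t_2,r)$, and define $Y(r)=\int_{a_r}^{b_r}|z|\,d\tau$. This function is bounded and Lipschitz, and almost everywhere
$$
Y'(r)=|z(r)|\mathbf 1_{\{r<t_2\}}+|z(-r)|\mathbf 1_{\{r<|t_1|\}} .
$$
We have $Q(z(b_r))\le C|z_+(b_r)|^2$ and $-Q(z(a_r))\le C|z_-(a_r)|^2$. If $r<t_2$, then $|z_+(b_r)|\le Y'(r)$. Otherwise $|z_+(b_r)|\le2(d+\epsilon r)$ by Equation \eqref{ends}. The same alternative holds at $a_r$. Integrating Equation \eqref{Qgrowth} over $[a_r,b_r]$ therefore gives
$$
Y(r)\le C_1\big[Y'(r)^2+(d+\epsilon r)^2+r(d+\epsilon r)\big].
$$
In particular, for almost every $r\ge r_0:=d/\epsilon$,
$$
Y(r)\le C_1Y'(r)^2+6C_1\epsilon r^2 .
$$

Set $\kappa=1/(8C_1)$ and $\epsilon=\min\{1,\kappa/(12C_1)\}$. Wherever $r\ge r_0$ and $Y(r)>\kappa r^2$, the last inequality gives $Y'^2\ge4\kappa Y$, that is, $(\sqrt Y)'\ge\sqrt\kappa$. So on $[r_0,\infty)$ the function $\sqrt{Y(r)}-\sqrt\kappa\,r$ cannot decrease while it is positive. If it were positive at $r_0$, then $Y$ would be unbounded. We conclude that $Y(r_0)\le\kappa r_0^2$.

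If $\max(|t_1|,t_2)\ge r_0$, then $Y(r_0)\ge r_0(|z(0)|-C_0r_0)$, and so $|z(0)|\le(\kappa+C_0)r_0$. Otherwise Equation \eqref{ends} gives
$$
|z(0)|\le|z_-(t_1)|+|z_+(t_2)|+2C_0r_0\le8d+2C_0r_0 .
$$
The lemma follows with $K=8+(\kappa+2C_0)/\epsilon$.
\end{proof}

Write $D=D_\epsilon$. For a path in $\Omega_0$, fix a set $G=\{t:D(t)\le d\}$ that has positive lower density in both half-lines.

\begin{thm}\label{stat}
Suppose Assumptions \ref{noise} and \ref{game} hold, and let $p\in\mathcal N$ have support $S$. For each path in $\Omega_0$, the dynamic has exactly one solution $Z^p:\R\to\Delta_S$ with $\log Z^p_i(t)=o(|t|)$ for $i\in S$. The process $Z^p$ is stationary and ergodic, and
$$
\E Z^p(0)=p .
$$
If $p$ is an ESS, then $Z^p(t)$ depends only on the shocks up to time $t$.
\end{thm}
\begin{proof}
We must show that Equation \eqref{face} with $\zeta=\Pi_S\xi$ has exactly one solution $U$ on $\R$ with $U(t)=o(|t|)$. We then set $Z^p=\phi^S(U)$.

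For $N\in\mathbb N$ and $b\in E_+$, take the solution with $u(-N)=b$. The drift is bounded, so $b\mapsto b-u_+(N)$ is a bounded continuous map of $E_+$ into itself. By Brouwer's theorem it has a fixed point. This gives a solution $u^N$ with $u^N_-(-N)=0$ and $u^N_+(N)=0$. Lemma \ref{key} yields $|u^N(t)|\le K(1+D(t))$ for $|t|\le N$. Along a subsequence $u^N(0)$ converges, and the solution $U$ through the limit satisfies
\begin{equation}\label{Ubound}
|U(t)|\le K\big(1+D(t)\big),\qquad t\in\R .
\end{equation}
By Proposition \ref{omega}, $U(t)=o(|t|)$.

\smallskip
Let $u$ be another solution that is $o(|t|)$. Letting $t_1\to-\infty$ and $t_2\to\infty$ in Lemma \ref{key}, we see that $u$ also satisfies Equation \eqref{Ubound}. The shocks cancel in $\delta=u-U$, and
$$
\frac d{dt}Q(\delta)=2\Gamma(u,U)\ge c|\delta|^2\mathbf 1_G
$$
by Equation \eqref{monotone}. The function $Q(\delta)$ is monotone and bounded on $G$, so it is bounded on $\R$. Hence $\int_G|\delta|^2dt<\infty$. Since $G$ has infinite measure in both half-lines, $\liminf|\delta|=0$ at $+\infty$ and at $-\infty$. The monotone function $Q(\delta)$ thus tends to zero at both ends, and so it vanishes identically. It follows that $\delta=0$ almost everywhere on $G$, and therefore $u=U$.

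\smallskip
The graph of the map from $\Omega_0$ to $T_S$ given by $U(0)$ is defined by the Borel condition $U(t)=o(|t|)$, so this map is Borel. Uniqueness gives $U(t)=U(0)\circ\vartheta_t$, so $Z^p$ is stationary and ergodic. Moreover,
$$
\int_0^t\big(Z^p(\tau)-p\big)d\tau=M^{-1}\big(U(t)-U(0)-\Pi_S\xi(t)\big)=o(t),
$$
and the ergodic theorem gives $\E Z^p(0)=p$. Finally, uniqueness shows that the whole sequence $u^N(0)$ converges to $U(0)$. If $p$ is an ESS, then $u^N(-N)=0$, so $u^N(0)$ depends only on past shocks.
\end{proof}

\section{Convergence of Every Solution}
Define the time average $q(t)=t^{-1}\int_0^ts(\tau)\,d\tau$. Time averages of the replicator dynamic follow a perturbed best response dynamic \cite{HSV09}, also in the presence of Brownian noise \cite{BM17}, and fictitious play converges in potential games \cite{MS96}. The next lemma is the version of these known facts that we need, and we include a direct proof.

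\begin{lem}\label{average}
For each path in $\Omega_0$ and each $y\in\Delta_n$, $q(t)$ converges to a point of $\mathcal N$.
\end{lem}
\begin{proof}
Equation \eqref{main} gives $x(t)=tBq(t)+o(t)$. The entropy of $\phi(x)$ is at most $\log n$, so $\phi(x)\cdot x\ge\max_ix_i-\log n$. Hence $s\cdot Bq\ge\max_i(Bq)_i-o(1)$. Define $F(q)=\frac12q\cdot Bq$ and $g(q)=\max_i(Bq)_i-q\cdot Bq$. The function $g$ is continuous and nonnegative, and it vanishes exactly on $\mathcal N$. In the time $\tau=\log t$ we have $dq/d\tau=s-q$. So $q$ has speed at most $2$, and
$$
\frac d{d\tau}F(q)=(s-q)\cdot Bq\ge g(q)-o(1).
$$

Take $r>0$ so small that the closed balls of radius $2r$ about the points of $\mathcal N$ are disjoint. Let $g_r>0$ be a lower bound for $g$ at distance at least $r$ from $\mathcal N$. Choose $r'<r$ so that $F$ oscillates by at most $rg_r/8$ on each closed ball of radius $r'$ about a point of $\mathcal N$. Call a maximal interval on which $\operatorname{dist}(q,\mathcal N)>r'$ an excursion, and call it long if the distance exceeds $2r$ during it.

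For large $\tau$, we have $dF/d\tau\ge g/2\ge g_{r'}/2$ during excursions, so every excursion ends. A late long excursion spends time at least $r/2$ at distance at least $r$ from $\mathcal N$, so it raises $F$ by at least $rg_r/4$. Between two consecutive long excursions the path stays in one ball of radius $2r$. The end of the first and the start of the second thus lie in the same ball of radius $r'$, and $F$ loses at most $rg_r/8$ between them. Since $F$ is bounded, there are only finitely many long excursions. So $q$ eventually stays within $2r$ of a single point of $\mathcal N$, and $r$ is arbitrarily small.
\end{proof}

Convergence of the averages does not by itself control the path, which might, for example, move more and more slowly among the vertices of a face. Lemma \ref{key} excludes this.

For $p\in\mathcal N$ with support $S$, let $\rho=\sum_{j\notin S}s_j$ and $u=\Pi_Sx$. Then $|s-\phi^S(u)|\le2\rho$, and $u$ solves Equation \eqref{face} with
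\begin{equation}\label{forcing}
\zeta(t)=\Pi_S\xi(t)+\int_0^t\eta(\tau)\,d\tau,\qquad\eta=\Pi_SB\big(s-\phi^S(u)\big).
\end{equation}

\begin{thm}\label{conv}
Suppose Assumptions \ref{noise} and \ref{game} hold. For each path in $\Omega_0$ and each $y\in\Delta_n$, there is $p\in\mathcal N$ such that $q(t)\to p$,
$$
\limsup_{t\to\infty}\frac1t\log\big|s(t)-Z^p(t)\big|<0,
\qquad\text{and}\qquad
\lim_{t\to\infty}\frac1t\log s_j(t)=(Bp)_j-p\cdot Bp\quad\text{for all }j .
$$
\end{thm}
\begin{proof}
Let $p$ be the limit in Lemma \ref{average}. Then $x(t)/t\to Bp$, which gives the last assertion. It also shows that $u(t)=o(t)$ and, by regularity, that $\rho$ and $\eta$ decay exponentially. In the rest of the proof the constants may depend on the solution.

Apply Lemma \ref{key} with the forcing \eqref{forcing}, $t_1=0$ and $t_2\to\infty$. This gives $|u(t)|\le C(1+D(t))$ for $t\ge0$. So $u$ and $U$ are bounded on $G\cap[0,\infty)$, and $\delta=u-U$ is $o(t)$. Writing $\Gamma=\Gamma(u,U)$, we have
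$$
\dot\delta=M\big(\phi^S(u)-\phi^S(U)\big)+\eta,\qquad\frac d{dt}Q(\delta)=2\Gamma+2\delta\cdot M^{-1}\eta .
$$
Choose $\mu,C'>0$ such that $|2\delta\cdot M^{-1}\eta|\le C'e^{-\mu t}$, and define $f(t)=(2C'/\mu)e^{-\mu t}-Q(\delta(t))$. Then
\begin{equation}\label{fdecay}
\dot f\le-2\Gamma-C'e^{-\mu t}.
\end{equation}
Thus $f$ decreases. It is bounded on $G\cap[0,\infty)$, so it has a finite limit and $\int_0^\infty\Gamma\,dt<\infty$. Since $\Gamma\ge c|\delta|^2$ on $G$, we get $\liminf|\delta|=0$. Hence $f$ decreases to zero.

On $G$ we have $f\le C(e^{-\mu t}+|\delta|^2)\le C(e^{-\mu t}+\Gamma)$. Equation \eqref{fdecay} now gives $\dot f\le-cf\mathbf 1_G$. Because $G$ has positive lower density, $f$ decays exponentially. By Equations \eqref{monotone} and \eqref{fdecay} and the Cauchy--Schwarz inequality,
$$
\int_t^{t+1}|\dot\delta|\,d\tau\le\|M\|f(t)^{1/2}+\int_t^{t+1}|\eta|\,d\tau .
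$$
So $\delta$ converges exponentially fast, and its limit is zero because $\liminf|\delta|=0$. Finally, $|s-Z^p|\le2\rho+|\delta|$.
\end{proof}

\begin{re}
A periodic path $\xi$ belongs to $\Omega_0$, and then $Z^p$ has the same period, by uniqueness. Under Assumption \ref{game}, seasonal changes of the growth rates therefore lead every interior solution to a cycle with the period of the seasons, whatever their amplitude.
\end{re}

\section{Basins of Attraction and Evolutionarily Stable Strategies}
For a path in $\Omega_0$, define the basin $\mathcal W_p=\{y\in\Delta_n:q(t)\to p\}$. By Theorem \ref{conv}, the basins partition $\Delta_n$, and solutions that start in $\mathcal W_p$ converge to $Z^p$.

To study $\mathcal W_p$ we need coordinates transverse to the face of $p$. For $j\notin S$, define
$$
\ell_j=e_j-p-M^{-1}\Pi_SBe_j,\qquad v_j=\ell_j\cdot x .
$$
The space of all vectors with sum zero is the direct sum of $T_S$ and the lines $\R\ell_j$. So $(u,v)$ is a system of linear coordinates on $\R^n/\R\mathbf 1$, and a smooth chart on $\Delta_n$. The vectors $\ell_j$ satisfy $\Pi_SB\ell_j=0$, and therefore
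\begin{equation}\label{ell}
\ell_j\cdot By=\ell_j\cdot Bp=-\gamma_j\quad\text{for all }y\in\Delta_S .
\end{equation}
Since $\log\phi_j(x)\le x_j-p\cdot x$, there is a constant $C_2\ge\max_j|\ell_j|$ such that
\begin{equation}\label{small}
\log\phi_j(x)\le v_j+C_2|u|,\qquad j\notin S .
\end{equation}
Let $\gamma=\min_{j\notin S}\gamma_j$, with $\gamma=1$ if $p$ is interior. Decrease $\epsilon$ so that $C_2(2K+1)\epsilon\le\gamma/2$, and continue to write $D=D_\epsilon$.

The first lemma bounds the basin from below, and the second bounds it from above.

\begin{lem}\label{lower}
There is $K'$, depending only on $B$ and $p$, such that the following holds on $\Omega_0$. Let $t_0\ge0$ and $a\in E_-$, and suppose that
$$
v_j^0\le-K'\big(1+D(t_0)+|a|\big)\quad\text{for all }j\notin S .
$$
Then there is $b\in E_+$ such that the solution with $u(t_0)=a+b$ and $v(t_0)=v^0$ satisfies $q(t)\to p$.
\end{lem}
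\begin{proof}
Let $\chi(t,x)$ be the projection of $\phi(x)-\phi^S(x)$ onto the closed ball of radius $e^{-\gamma(t-t_0)/2}$ about the origin. It is bounded and Lipschitz in $x$. For $t\ge t_0$, consider the truncated equation
$$
dx=B\big(\phi^S(x)+\chi(t,x)\big)dt+d\xi,\qquad u(t_0)=a+b,\quad v(t_0)=v^0 .
$$
Here $u=\Pi_Sx$ solves Equation \eqref{face} with $\zeta=\Pi_S\xi+\int_{t_0}^{\cdot}\Pi_SB\chi\,d\tau$, and $\int_{t_0}^\infty|\chi|\,d\tau\le2/\gamma$.

As in Theorem \ref{stat}, for each $N>t_0$ Brouwer's theorem gives $b_N\in E_+$ for which $u_+(N)=0$. Lemma \ref{key} then yields
\begin{equation}\label{shoot}
|u(t)|\le K\big(1+D(t)+2\|B\|/\gamma+|a|\big)
\end{equation}
on $[t_0,N]$. In particular the $b_N$ are bounded. Let $b$ be a limit point as $N\to\infty$. The corresponding solution satisfies Equation \eqref{shoot} for all $t\ge t_0$.

By Equation \eqref{ell},
$$
v_j(t)\le v_j^0-\gamma(t-t_0)+C_2\big(2\|B\|/\gamma+D(t_0)+\epsilon(t-t_0)\big).
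$$
Combining this with Equations \eqref{Dlip}, \eqref{small} and \eqref{shoot}, and using the choice of $\epsilon$, we obtain
$$
\log\phi_j(x(t))\le v_j^0+C\big(1+D(t_0)+|a|\big)-\gamma(t-t_0)/2,
$$
where $C$ depends only on $B$ and $p$. Take $K'=C+\log(2n)$. Then $|\phi(x)-\phi^S(x)|\le e^{-\gamma(t-t_0)/2}$ along the solution. The truncation is never active, so $x$ solves the original equation. Since $u(t)=o(t)$ and $M$ is invertible, Equation \eqref{face} shows that the time average of $\phi^S(u)$ tends to $p$. Hence $q(t)\to p$.
\end{proof}

\begin{lem}\label{upper}
There is $C_3$, depending only on $B$ and $p$, such that the following holds on $\Omega_0$. Let $x$ and $\tilde x$ be solutions that start in $\mathcal W_p$, and suppose that $\int_N^\infty\rho\,dt$ and $\int_N^\infty\tilde\rho\,dt$ are at most $1/C_3$. Then
$$
Q\big(u(N)-\tilde u(N)\big)\le|v(N)-\tilde v(N)|^2 .
$$
\end{lem}
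\begin{proof}
Write $\delta_0=x(N)-\tilde x(N)$, $a=\Pi_S\delta_0$ and $b_j=\ell_j\cdot\delta_0$. Define $w(t)=\int_N^t(s-\tilde s)\,d\tau$, so that $x-\tilde x=\delta_0+Bw$. Since $B$ is symmetric,
$$
\frac d{dt}\big(w\cdot Bw+2\delta_0\cdot w\big)=2(x-\tilde x)\cdot(s-\tilde s)=2\sum_i(s_i-\tilde s_i)(\log s_i-\log\tilde s_i)\ge2\sum_i\frac{(s_i-\tilde s_i)^2}{s_i+\tilde s_i}.
$$
Both solutions converge exponentially to $Z^p$, so $w(t)$ has a limit, which we call $w$. Let $\omega=\sum_{j\notin S}|w_j|$. By the Cauchy--Schwarz inequality,
$$
\omega^2\le\int_N^\infty(\rho+\tilde\rho)\,dt\ \int_N^\infty\sum_i\frac{(s_i-\tilde s_i)^2}{s_i+\tilde s_i}\,dt .
$$
Together these inequalities give
\begin{equation}\label{energy}
C_3\,\omega^2\le w\cdot Bw+2\delta_0\cdot w .
\end{equation}

Decompose $w=w'+w''$, where $w''=\sum_{j\notin S}w_j\ell_j$ and $w'\in T_S$. The proof of Theorem \ref{conv} shows that $u-\tilde u\to0$, so $a+\Pi_SBw=0$. As $\Pi_SBw''=0$, this means that $w'=-M^{-1}a$. It also follows that $w'\cdot Bw''=0$. Hence
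$$
w\cdot Bw+2\delta_0\cdot w=-Q(a)+w''\cdot Bw''+2\sum_{j\notin S}b_jw_j\le-Q(a)+|b|^2+\big(1+\|B\|C_2^2\big)\omega^2 .
$$
With $C_3=1+\|B\|C_2^2$, Equation \eqref{energy} gives $Q(a)\le|b|^2$.
\end{proof}

\begin{thm}\label{basin}
Suppose Assumptions \ref{noise} and \ref{game} hold. For each path in $\Omega_0$ and each $p\in\mathcal N$, the basin $\mathcal W_p$ is nonempty and has Hausdorff dimension $n-1-k(p)$. If $p$ is an ESS, then $\mathcal W_p$ is open. Consequently the basins of the ESSs together form an open subset of $\Delta_n$ of full Lebesgue measure.
\end{thm}
\begin{proof}
The coordinates $(u_-,v)$ range over a space of dimension $n-1-k(p)$. By Lemma \ref{lower} with $t_0=0$, the projection of $\mathcal W_p$ to this space contains a nonempty open set. So $\mathcal W_p$ is nonempty and has dimension at least $n-1-k(p)$.

For $N\in\mathbb N$, let $\mathcal W_{p,N}$ be the set of $y\in\mathcal W_p$ for which $\int_N^\infty\rho\,dt\le1/C_3$. These sets cover $\mathcal W_p$, because $\rho$ decays exponentially. The form $Q$ is positive definite on $E_+$, and $Q(w)=Q(w_+)+Q(w_-)$. Lemma \ref{upper} therefore shows that any two solutions from $\mathcal W_{p,N}$ satisfy, at time $N$,
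\begin{equation}\label{graph}
|u_+-\tilde u_+|\le C\big(|u_--\tilde u_-|+|v-\tilde v|\big).
\end{equation}
Thus the image of $\mathcal W_{p,N}$ at time $N$ lies in a Lipschitz graph over the coordinates $(u_-,v)$. The solution map is bi-Lipschitz, and the upper bound on the dimension follows. In particular $\mathcal W_p$ is a null set when $k(p)\ge1$.

Finally, let $p$ be an ESS, so that $E_+=\{0\}$, and let $y\in\mathcal W_p$. We have $u(t)=o(t)$, $D(t)=o(t)$ and $v_j(t)/t\to-\gamma_j$. So at some time $t_0$ the inequalities of Lemma \ref{lower} hold strictly with $a=u(t_0)$ and $v^0=v(t_0)$. They then hold for all initial states near $y$, and these states belong to $\mathcal W_p$.
\end{proof}

Without shocks, exceptional initial states exist whenever there is an unstable equilibrium. A nondegenerate Brownian component removes them. Let $\mathcal E\subset\mathcal N$ be the set of ESSs, let $\pi_p$ be the law of $Z^p(0)$, and define $f_p(y)=P(y\in\mathcal W_p)$.

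\begin{thm}\label{levy}
Suppose Assumption \ref{game} holds, and that $\Lambda$ is a L\'evy process with finite mean and positive definite Gaussian covariance. This includes Equation \eqref{model} when all $\sigma_i>0$. Then:
\begin{enumerate}[(i)]
\item For every $y\in\Delta_n$, we have $f_p(y)>0$ for all $p\in\mathcal E$, and $\sum_{p\in\mathcal E}f_p(y)=1$.
\item The law of $s(t)$ converges weakly to $\sum_{p\in\mathcal E}f_p(y)\pi_p$.
\item An invariant probability measure on $\Delta_n$ exists if and only if the modified game has an interior ESS. Otherwise $s(t)$ almost surely approaches the boundary exponentially fast.
\item For $p\in\mathcal E$, the function $f_p$ is the only bounded continuous $f$ on $\Delta_n$ with the following two properties: $f(s(t))$ is a martingale for every initial state; and for each $p'\in\mathcal E$, with support $S'$, we have $f(y)\to\mathbf 1_{\{p'=p\}}$ as $y$ tends to any point of $\Delta_{S'}$.
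\end{enumerate}
\end{thm}
\begin{proof}
The drift in Equation \eqref{main} is bounded. By Girsanov's theorem, applied conditionally on the jump part, the law of $x(1)$ is equivalent to that of $x(0)+\xi(1)$, which has a positive density. So the law of $s(1)$ is equivalent to Lebesgue measure on $\Delta_n$. The Markov property gives $f_p(y)=\E_yf_p(s(1))$. By Fubini's theorem and Theorem \ref{basin}, $\int f_p(y)\,dy$ is positive for $p\in\mathcal E$ and zero for the other $p\in\mathcal N$. This proves (i).

The shifts of a L\'evy process are mixing. So for continuous $g$ on the closed simplex, $\E[g(Z^p(t));\,y\in\mathcal W_p]\to f_p(y)\pi_p(g)$. Together with Theorem \ref{conv}, this proves (ii).

If $p$ is an interior ESS, then $Z^p(0)$ is independent of the future shocks, so $\pi_p$ is invariant. If there is no interior ESS, then (i) and Theorem \ref{conv} give exponential convergence to the boundary from every initial state. This proves (iii).

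By the Markov property, $f_p(s(t))$ is a martingale. A given $y$ almost surely lies in one of the open basins, so $f_p$ is continuous by dominated convergence. As $y$ tends to a point of $\Delta_{S'}$, the coordinate $u$ attached to $p'$ stays bounded and each $v_j$ tends to $-\infty$. Lemma \ref{lower} then gives $f_{p'}(y)\to1$, so $f_p$ has the stated boundary values. Conversely, let $f$ be as in (iv). The bounded martingale $f(s(t))$ converges almost surely. On the event $\{y\in\mathcal W_{p'}\}$, Equation \eqref{Ubound} and Theorem \ref{conv} give times $t_l\to\infty$ in $G$ along which $s(t_l)$ converges to a point of $\Delta_{S'}$. So the limit of the martingale is $\mathbf 1_{\{y\in\mathcal W_p\}}$, and $f=f_p$.
\end{proof}

For an example with many attractors, let $B$ be the adjacency matrix of a graph plus $cI$, where $0<c<1$. By Remark \ref{generic}, the equilibria are regular for all but finitely many $c$. The ESSs are the uniform distributions on the maximal cliques (compare \cite{B97}). Indeed, two nonadjacent vertices give $(e_i-e_j)\cdot B(e_i-e_j)=2c>0$, so the support of an ESS is a clique. On a clique the form is negative definite, and the uniform distribution is an equilibrium exactly when the clique is maximal. Under the shocks of Theorem \ref{levy}, the survivors thus almost surely form a maximal clique, and every maximal clique can occur.

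We can now complete the two-strategy case. If $p$ has support $\{1,2\}$, the dynamic on its face is Equation \eqref{two}. Here $\alpha$ and $\beta$ are nonzero and have the same sign, and $p_1=\alpha/(\alpha+\beta)$.

\begin{cor}\label{law}
Suppose Assumption \ref{game} holds, $\Lambda$ is a L\'evy process with finite mean, and $p\in\mathcal N$ has support $\{1,2\}$. Let $\varsigma=\pm1$ be the common sign of $\alpha$ and $\beta$, and let $L'$ be an independent copy of $L$. Then $Z_1^p(0)$ has the law of $J/(I+J)$, where
$$
I=\int_0^\infty e^{\varsigma(L(t)-\alpha t)}\,dt,\qquad J=\int_0^\infty e^{-\varsigma(L'(t)+\beta t)}\,dt .
$$
If $n=2$ and $\alpha,\beta<0$, this law is the unique invariant distribution of $s_1$ on $(0,1)$. If $n=2$ and $\alpha,\beta>0$, then
$$
\int_0^1P_y\Big(\lim_{t\to\infty}s_1(t)=1\Big)dy=\frac\beta{\alpha+\beta}.
$$
\end{cor}
\begin{proof}
We may restrict to the face, and so assume $n=2$. First let $\alpha,\beta>0$. For the interior equilibrium $p$ we have $\rho=0$ and $E_-=\{0\}$, so Equation \eqref{graph} with $N=0$ gives $\mathcal W_p=\{Z^p(0)\}$. Solutions of Equation \eqref{two} do not cross, so the limit of the time average of $s_1$ is nondecreasing in $y$. Hence $s_1\to1$ if and only if $y>Z^p_1(0)$. Theorem \ref{race} now identifies the law of $Z_1^p(0)$. The integral equals $1-\E Z^p_1(0)=1-p_1$.

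Now let $\alpha,\beta<0$, and reverse time. The process $Z^p((-t)-)$ solves Equation \eqref{two} with coefficients $-\alpha,-\beta$ and shock $L((-t)-)$, which has the law of $-L$. By the uniqueness in Theorem \ref{stat}, it is the interior stationary solution of that coordination game. Almost surely there is no jump at time zero, so the first case gives its law. This law is invariant because $Z^p(0)$ depends only on past shocks. It is the only invariant law because $\mathcal N=\{p\}$, so that every interior solution converges to $Z^p$.
\end{proof}

Thus, in a two-strategy coordination game, anomalies replace the threshold $p_1$ by a random threshold with the same mean. They change the shape of the fixation curve, but for a given modified game they do not change the area under it.

\begin{re}
Neither part of Assumption \ref{game} can be dropped from Theorem \ref{conv}. In a rock--paper--scissors game with an attracting boundary cycle, the time averages fail to converge even without shocks \cite{HS98}. If $n=2$, $B=0$ and $L$ is a Brownian motion, then $q_1(t)$ differs by $o(1)$ from the fraction of time that $L$ has been positive, and this fraction does not converge.
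\end{re}

\end{document}
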